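# A SHORT PROOF OF THE STABILITY BOUND FOR GENERALIZED SIMPLE RECOURSE PROBLEMS – WITH THE CORRECT CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková (1994) estimated the change in the optimal value of a generalized simple recourse problem, with Lipschitz data and finite means, when every marginal distribution function stays between two of its translates. The estimate is false with its printed constant. We prove it with the best possible constant, which is at most twice the printed one, and under weaker assumptions. The proof increases one coordinate of a feasible recourse decision and compares quantiles. It does not solve the second-stage problem, and it needs no discretization or duality.

**Key words:** stochastic programming, simple recourse, stability, quantile function, Kolmogorov metric.

**1. Introduction.** The data of the problem are as follows, with $i=1,\dots,l$ throughout:

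- $\xi=(\xi_1,\dots,\xi_l)$ is a random vector with distribution function $F$ and marginals $F_i$,
- $X\subset\mathbb R^n$ is a nonempty set,
- $f_i:X\to\mathbb R$ and $g_i:X\times\mathbb R\to\mathbb R$ describe the first stage,
- $h_i^+,h_i^-:[0,\infty)\to\mathbb R$ are the recourse payoffs.

For $x\in X$ and $z\in\mathbb R$ put

$$\mathcal K_i(x,z)=\{(y^+,y^-):\ y^+,y^-\ge0,\ f_i(x)+y^+-y^-=z\},$$

$$\psi_i(x,z)=\sup_{\mathcal K_i(x,z)}\,[h_i^+(y^+)+h_i^-(y^-)],\qquad \varphi_i=g_i+\psi_i .$$

The generalized simple recourse problem of [2] asks for

$$\varphi(F)=\sup_{x\in X}Q_F(x),\qquad Q_F(x)=E_F\sum_{i=1}^l\varphi_i(x,\xi_i).$$

We compare $F$ with a distribution function $G$ whose marginals satisfy, for some $\delta_i\ge0$,

$$F_i(z-\delta_i)\le G_i(z)\le F_i(z+\delta_i),\qquad z\in\mathbb R. \tag{1}$$

Our assumptions on the data are these.

**A1.** For every $x\in X$, $g_i(x,\cdot)$ is Lipschitz with constant $L_i$.

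**A2.** $h_i^+$ and $h_i^-$ are Lipschitz with constants $L_i^+$ and $L_i^-$.

**A3.** $h_i^+(s)+h_i^-(s)$ is bounded above for $s\ge0$.

We write

$$M_i=\max(L_i^+,L_i^-),\qquad C_i=L_i+M_i .$$

The main result of [2], Theorem 1, assumes (1), finite means, and conditions that imply A1–A3 (see Section 4). It asserts that

$$|\varphi(F)-\varphi(G)|\le\sum_{i=1}^l\delta_i\max(L_i,M_i). \tag{2}$$

*Inequality (2) is false in general.* Its proof in [2] takes the larger of two Lipschitz constants as a Lipschitz constant of the sum $g_i+\psi_i$. We prove (2) with $C_i$ in place of $\max(L_i,M_i)$. We also show that the corrected bound is attained under the assumptions of [2], for every choice of the constants. Hence no smaller bound in terms of these constants is true.

REMARKS. 1. Assumption A3 says exactly that $\psi_i(x,f_i(x))<\infty$. It is therefore necessary for the inner problems to have finite values.

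2. Distribution functions are taken right-continuous. Passing to left-continuous versions affects neither (1) nor the Kolmogorov distance.

**2. An auxiliary assertion on the inner problem.**

**Lemma 1.** *Under A1–A3, for every $x\in X$ the function $\varphi_i(x,\cdot)$ is finite and Lipschitz with constant $C_i$.*

*Proof.* Let $z,z'\in\mathbb R$, and take any point $(y^+,y^-)$ of the nonempty set $\mathcal K_i(x,z)$. Add $|z'-z|$ to $y^+$ if $z'\ge z$, and to $y^-$ otherwise. The new point lies in $\mathcal K_i(x,z')$, and by A2 the payoff has changed by at most $M_i|z'-z|$. Hence

$$\psi_i(x,z)\le\psi_i(x,z')+M_i|z'-z|. \tag{3}$$

Taking $z'=f_i(x)$ and using A3, we see that $\psi_i$ is finite. Now exchange $z$ and $z'$ in (3), and add $g_i$. ∎

REMARK. Moving a feasible point into a neighbouring feasible set is a classical way to bound a value function. For general linear constraints it rests on the theorems of Hoffman [1] and of Walkup and Wets [8]; see also [9]. Here the move is explicit, so these theorems are not needed.

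**3. Stability of quantiles.** For a one-dimensional distribution function $H$ and $0<u<1$, let $q_H(u)=\min\{z:H(z)\ge u\}$. The minimum exists by right-continuity, and

$$q_H(u)\le z\iff u\le H(z). \tag{4}$$

By (4), $q_H$ has distribution function $H$ under Lebesgue measure on $(0,1)$.

**Lemma 2.** *If (1) holds, then $|q_{F_i}(u)-q_{G_i}(u)|\le\delta_i$ for $0<u<1$.*

*Proof.* Put $a=q_{F_i}(u)$ and $b=q_{G_i}(u)$. By (1),

$$u\le F_i(a)\le G_i(a+\delta_i),\qquad u\le G_i(b)\le F_i(b+\delta_i).$$

By (4), $b\le a+\delta_i$ and $a\le b+\delta_i$. ∎

REMARK. This is the classical quantile coupling, which also underlies the formulas for Wasserstein distances on the line [7]. No novelty is claimed for it.

**4. Stability results.**

**Theorem 1.** *Let A1–A3 hold and let every $F_i$ have a finite mean. If $G$ satisfies (1), then*

$$|Q_F(x)-Q_G(x)|\le\Delta:=\sum_{i=1}^l C_i\delta_i\qquad\text{for all }x\in X. \tag{5}$$

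*Consequently, either $\varphi(F)=\varphi(G)=+\infty$, or both values are finite and*

$$|\varphi(F)-\varphi(G)|\le\sum_{i=1}^l\delta_i\,[L_i+\max(L_i^+,L_i^-)]. \tag{6}$$

*Proof.* The function $q_{F_i}$ is integrable, and by Lemma 2 so is $q_{G_i}$. By Lemma 1, $Q_F(x)$ and $Q_G(x)$ are therefore finite. The two lemmas give

$$|Q_F(x)-Q_G(x)|\le\sum_{i=1}^l\int_0^1\big|\varphi_i(x,q_{F_i}(u))-\varphi_i(x,q_{G_i}(u))\big|\,du\le\sum_{i=1}^lC_i\delta_i .$$

Take suprema over $X$ in $Q_F\le Q_G+\Delta$ and $Q_G\le Q_F+\Delta$. ∎

REMARKS. 1. *Theorem 1 covers every problem admitted in [2, Theorem 1].* Besides A1, A2, (1) and finite means, it is assumed there that $X$ is compact, $f_i$ is continuous, $g_i$ is uniformly continuous and $h_i^\pm(0)=0$. In addition, for each $i$ one of the following conditions holds on $[0,\infty)$:

- (a) $(h_i^-)'\le0\le(h_i^+)'$ and $\sup(h_i^+)'\le\inf|(h_i^-)'|$;
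- (b) the same with $h_i^+$ and $h_i^-$ exchanged;
- (c) $(h_i^+)'\le0$ and $(h_i^-)'\le0$.

In each case $s\mapsto h_i^+(a+s)+h_i^-(b+s)$ is nonincreasing on $[0,\infty)$ for all $a,b\ge0$. Taking $a=b=0$ gives A3. (In [2, Theorem 1] the first prime in (c) is missing, although it is present in [2, Lemma 1]. The literal reading $h_i^+\le0$, $(h_i^-)'\le0$ also gives A3.)

2. *Under the assumptions listed in Remark 1, the suprema are finite maxima*, as they are written in [2]. By the monotonicity just noted, the inner supremum is attained at the endpoint of the half-line $\mathcal K_i(x,z)$. Since $\psi_i$ depends only on $z-f_i(x)$, (3) gives

$$|\psi_i(x,z)-\psi_i(x',z)|\le M_i|f_i(x)-f_i(x')|.$$

Thus $\varphi_i$ is continuous in $x$, uniformly in $z$. So $Q_F$ and $Q_G$ are continuous on the compact set $X$ and attain their maxima.

3. The proof of Theorem 1 allows $C_i$ to be replaced by any common Lipschitz constant of the functions $\varphi_i(x,\cdot)$. It therefore yields (2) itself whenever the Lipschitz claim made in [2] is valid. An example is the case where only the right-hand sides are random, so that no $g_i$ depends on $z$.

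**Proposition.** *For arbitrary $L_i,L_i^+,L_i^-\ge0$ and $\delta_i>0$, there are data satisfying all assumptions of [2, Theorem 1] for which (6) is an equality. For these data (2) fails as soon as $L_i>0$ and $M_i>0$ for some $i$.*

*Proof.* Put $\sigma_i=1$ if $L_i^+\ge L_i^-$, and $\sigma_i=-1$ otherwise. Take

$$X=\{0\},\qquad f_i=0,\qquad g_i(x,z)=-\sigma_iL_iz,\qquad h_i^\pm(y)=-L_i^\pm y .$$

These data satisfy the assumptions in Remark 1, with (c) in either reading. Moreover, $\varphi_i(0,\sigma_it)=-C_it$ for $t\ge0$.

Let $U$ be uniform on $[0,1]$. Let $F$ and $G$ be the distribution functions of the vectors $(\sigma_iU)_i$ and $(\sigma_i(U+\delta_i))_i$. Then $G_i(z)=F_i(z-\sigma_i\delta_i)$, so (1) holds, and $\varphi(F)-\varphi(G)=\sum_iC_i\delta_i$. ∎

EXAMPLE. In this construction take $l=1$ and $L_1=L_1^\pm=1$. Then $F$ is uniform on $[0,1]$, and $\varphi(H)$ is $-2$ times the mean of $H$ for every $H$ on $[0,\infty)$ with finite mean. A shift by $\delta>0$ changes the optimal value by $2\delta$, whereas (2) allows only $\delta$.

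The remaining main results of [2] follow from Theorem 1. As in [2], a function $Q$ on a convex set is *strongly concave with parameter* $\rho>0$ if, for all $x,x'$ in the set and $0\le\lambda\le1$,

$$Q(\lambda x+(1-\lambda)x')\ge\lambda Q(x)+(1-\lambda)Q(x')+\lambda(1-\lambda)\rho\|x-x'\|^2. \tag{7}$$

**Corollary.** *Under the assumptions of Theorem 1, let $X$ be convex. For all $z_1,\dots,z_l$, let each $\psi_i(\cdot,z_i)$ be concave and let $\sum_ig_i(\cdot,z_i)$ be strongly concave with parameter $\rho$. If $x(F)$ and $x(G)$ maximize $Q_F$ and $Q_G$ on $X$, then*

$$\|x(F)-x(G)\|^2\le\Delta/\rho .$$

*Proof.* By addition and integration, $Q_F$ and $Q_G$ satisfy (7). If $x'$ maximizes $Q$, bound the left side of (7) by $Q(x')$, rearrange, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $\rho\|x-x'\|^2\le Q(x')-Q(x)$. Apply this to $Q_F$ and to $Q_G$, add, and use (5):

$$2\rho\|x(F)-x(G)\|^2\le(Q_F-Q_G)(x(F))+(Q_G-Q_F)(x(G))\le2\Delta. \qquad ∎$$

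REMARK. Since $C_i\le2\max(L_i,M_i)$, Corollary 1 of [2] is true as printed, and its factor $4/\rho$ can be lowered to $2/\rho$.

**Theorem 2.** *Let A1–A3 hold. Let $F_i$ and $G_i$ be concentrated on a compact interval $[a_i,b_i]$, on which $F_i$ has a density bounded below by $\vartheta_i>0$. If $\varphi(F)$ is finite, then*

$$|\varphi(F)-\varphi(G)|\le\sum_{i=1}^l\frac{C_i}{\vartheta_i}\,\sup_z|F_i(z)-G_i(z)|.$$

*Proof.* Put $d_i=\sup|F_i-G_i|$ and $\delta_i=d_i/\vartheta_i$. By Theorem 1 it suffices to check that, for all $z$,

$$G_i(z)\le F_i(z+\delta_i),\qquad F_i(z)\le G_i(z+\delta_i).$$

If $z<a_i$, both left sides vanish. If $z+\delta_i>b_i$, both right sides equal 1. Otherwise $F_i(z+\delta_i)\ge F_i(z)+d_i$, and both inequalities follow from $|F_i-G_i|\le d_i$. ∎

REMARK. Theorem 2 of [2] has $\max(L_i,M_i)$ in place of $C_i$ and also needs the correction. In the Example, let $G$ be the distribution function of $\min(U+\delta,1)$, where $0<\delta<1$. Then $\vartheta_1=1$ and $d_1=\delta$, while $\varphi(F)-\varphi(G)=2\delta-\delta^2>\delta$.

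**5. Applications to empirical estimates.** Let $F_i^{N_i}$ be the empirical distribution function of $N_i$ observations, each distributed according to $F_i$. Let $F^N$ be the product of these marginals, and put

$$D_i=\sup_z|F_i^{N_i}(z)-F_i(z)|.$$

Kolmogorov's limit theorem [5] states that, for independent observations and continuous $F_i$,

$$\lim_{N_i\to\infty}P\{\sqrt{N_i}\,D_i\le s\}=K(s):=\sum_{k=-\infty}^{\infty}(-1)^ke^{-2k^2s^2},\qquad s>0 .$$

**Theorem 3.** *Let the data and $F$ satisfy the assumptions of Theorem 2, with all $C_i>0$. Then, for $t>0$,*

$$P\{|\varphi(F)-\varphi(F^N)|>t\}\le\sum_{i=1}^lP\Big\{D_i>\frac{\vartheta_it}{lC_i}\Big\}. \tag{8}$$

*If the observations within each sample are independent, then also*

$$\limsup_{\min N_i\to\infty}P\big\{\sqrt{\min N_i}\;|\varphi(F)-\varphi(F^N)|>t\big\}\le\sum_{i=1}^l\Big[1-K\Big(\frac{\vartheta_it}{lC_i}\Big)\Big]. \tag{9}$$

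*Proof.* Almost surely Theorem 2 applies with $G=F^N$. By Lemma 1, $\varphi(F^N)$ is a Lipschitz function of the observations, hence measurable. If a sum of $l$ terms exceeds $t$, then some term exceeds $t/l$. This gives (8). For (9), replace $t$ by $t/\sqrt{\min N_i}$ in (8), use $N_i\ge\min_jN_j$, and apply Kolmogorov's theorem. ∎

REMARK. Inequalities (8) and (9) correct Theorems 3 and 4 of [2]. In the Example, with independent observations, $\sqrt N\,(\varphi(F^N)-\varphi(F))$ is asymptotically normal with mean 0 and variance $1/3$. The left side of (9) is thus $\exp\{-(3/2+o(1))t^2\}$ as $t\to\infty$. For large $t$ this exceeds the bound $1-K(t)\le2e^{-2t^2}$ of [2, Theorem 4]. Theorem 3 of [2] implies that bound, so it fails as well.

**6. Conclusion.** The whole proof of the corrected main estimate consists of Lemma 1, Lemma 2 and one integration. In [2], the inner problem is first solved by a case analysis of the derivatives. The expectations are then compared by discretizing both distributions, redistributing their masses and passing to a limit, with a separate treatment of atoms. None of these steps occurs here.

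We know of no later proof of this particular theorem, but one can be assembled from general stability theory. Wasserstein bounds for Lipschitz integrands are used by Kaňková [3] and by Kaňková and Houda [4]. The closest argument is that of Peyrousset and Tran [6, Theorem 4.3], who integrate a pointwise bound along a coupling. The integration in Theorem 1 is an instance of this standard idea.

These general results take the pointwise bound on the integrand as a hypothesis, so it must still be proved. The usual means are:

- the explicit solution of the inner problem, as in [2];
- linear programming duality, as in [6, Proposition 5.3], which applies to linear recourse;
- error bounds for polyhedra [1, 8], whose constant must then be computed.

The simplification relative to that route is Lemma 1, which replaces this work by increasing a single coordinate. It gives the sharp constant directly and needs no differentiability, monotonicity or concavity of $h_i^\pm$, and no optimal recourse decision. Since Lemma 2 is pointwise, no probability metric has to be introduced or evaluated either.
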